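# Towards a Simpler Theory of Distributional Reinforcement Learning: Sinkhorn Interpolation by Random Rotation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sinkhorn distributional reinforcement learning (RL) compares return distributions through an entropy-regularized transport loss. It rests on a theorem of Sun et al. (2021): the loss interpolates between the Wasserstein distance and maximum mean discrepancy (MMD), and the distributional Bellman operator contracts in both limits. In this paper, we give a short, self-contained proof under a moment condition alone. We write a coupling as a function of one uniform point on a circle, and rotate the argument of one coordinate by a small random angle. This preserves the marginals and bounds the entropy, so no discretization is needed for the Wasserstein limit. The MMD limit follows from one scalar inequality. We also give brief proofs of the other theorems of that work, and improve its stability bound from $4kT/n$ to $8T/(kn)$.

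## 1 INTRODUCTION

Classical RL summarizes the discounted return by its mean, whereas distributional RL learns its law (Bellemare et al., 2017). A distributional algorithm therefore needs a divergence between laws, preferably one under which the Bellman operator contracts. The Wasserstein distance (Bellemare et al., 2017) and MMD with a power kernel (Nguyen et al., 2021) both have this property. Debes & Tuytelaars (2026) recently characterized the kernels for which it holds.

Sun et al. (2021) proposed the Sinkhorn loss as a bridge between these two choices. Their paper has four theorems. We regard Theorem 4, on interpolation and contraction, as the main one: it supports their algorithm and experiments, and it reappears as parts (1) and (2) of the central theorem of Sun et al. (2024a). Its original proof is brief because it calls the Wasserstein limit obvious and refers elsewhere for the rest.

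The Wasserstein limit is immediate for finitely supported laws. In general, however, every optimal coupling may have infinite entropy, and one must approximate it by finite-entropy couplings *with exactly the same marginals*. Genevay et al. (2018) refer for this step to Carlier et al. (2017), who use block approximation and $\Gamma$-convergence; see also Nutz (2022). The simplest general proof we know is Proposition 3.1 of Eckstein & Nutz (2023). It quantizes the marginals, transports an optimal coupling to the quantized marginals and back, and applies the data processing inequality. For the MMD limit, Genevay et al. (2018) pass formally to the limiting problem and solve its dual. The usual justification uses compactness or Pinsker's inequality, together with uniform integrability when the cost is unbounded.

In this paper, we replace these constructions with one explicit family of couplings,

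$$\big(f(U),\,g(U+\delta V)\big),\qquad 0<\delta\le 1.$$

It runs from any prescribed coupling, as $\delta\to0$, to the independent coupling, at $\delta=1$, and so supplies the competitor for both limits. Neither limit then needs a partition, a quantizer, a gluing of couplings, compactness or dual optimizers. Section 3 presents this argument. Sections 4 and 5 treat the other three theorems of Sun et al. (2021) and are independent of it.

## 2 PRELIMINARY KNOWLEDGE

We consider a Markov decision process with discount $\gamma\in(0,1)$ and a fixed policy $\pi$. Returns take values in $\mathbb R^d$; the original setting is $d=1$. Fix $\alpha>0$. All laws being compared have a finite $\alpha$-th moment.

**Return distributions and the Bellman operator.** A return distribution $Z$ assigns a law $Z(s,a)$ measurably to each state-action pair. From $(s,a)$, draw a transition $(R,s',a')$ and then, given the transition, draw $X\sim Z(s',a')$. The law of $R+\gamma X$ is $\mathfrak T^\pi Z(s,a)$. We call $\mathfrak T^\pi$ a $q$-contraction under a divergence $D$ if, for all $Z_1,Z_2$,

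$$\sup_{s,a}D\big(\mathfrak T^\pi Z_1(s,a),\mathfrak T^\pi Z_2(s,a)\big)\le q\,\sup_{s,a}D\big(Z_1(s,a),Z_2(s,a)\big).$$

**Wasserstein distance vs. MMD.** Let $k_\alpha(x,y)=-\|x-y\|^\alpha$ and $c=-k_\alpha$, and let $\mathbf\Pi(u,v)$ be the set of couplings of $u$ and $v$. Define

$$W_\alpha^\alpha(u,v)=\inf_{\Gamma\in\mathbf\Pi(u,v)}\int c\,d\Gamma,$$

$$\mathrm{MMD}^2_{k_\alpha}(u,v)=2\int c\,d(u\otimes v)-\int c\,d(u\otimes u)-\int c\,d(v\otimes v).$$

For $d=1$ and $\alpha\ge1$, the infimum is attained by the quantile coupling $(F_u^{-1}(U),F_v^{-1}(U))$, with $U$ uniform on $(0,1)$.

**Sinkhorn loss.** For $\varepsilon>0$, let $\Pi_\varepsilon$ be the minimizer over $\mathbf\Pi(u,v)$ of

$$\int c\,d\Pi+\varepsilon\,\mathrm{KL}(\Pi\,|\,u\otimes v).\tag{1}$$

Its existence, which the definition presupposes, is classical (Csiszár, 1975). Put $\mathcal W_{c,\varepsilon}(u,v)=\int c\,d\Pi_\varepsilon$ and

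$$\overline{\mathcal W}_{c,\varepsilon}(u,v)=2\mathcal W_{c,\varepsilon}(u,v)-\mathcal W_{c,\varepsilon}(u,u)-\mathcal W_{c,\varepsilon}(v,v).\tag{2}$$

**Two measurability facts.** We use the following textbook statements.

- **(F1)** Every Borel probability measure on a Euclidean space is the law of a Borel function of one uniform random variable (Kallenberg, 2002, Lemma 3.22).
- **(F2)** For a continuous nonnegative cost on Euclidean spaces, an optimal coupling can be chosen as a measurable function of the two marginals (Villani, 2009, Corollary 5.22).

For real returns and $\alpha\ge1$, neither is needed, since the quantile coupling serves both purposes.

## 3 INTERPOLATION EFFECT OF THE SINKHORN LOSS

### 3.1 RANDOM ROTATION OF A COUPLING

Let $U$ be uniform on the circle $\mathbb R/\mathbb Z$, and let $V$ be independent of $U$ and uniform on $[0,1]$. By (F1), any $\Gamma\in\mathbf\Pi(u,v)$ is the law of $(f(U),g(U))$ for some Borel maps $f,g$. For $0<\delta\le1$, define

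$$\Gamma_\delta=\mathrm{Law}\big(f(U),\,g(U+\delta V)\big).\tag{3}$$

Adding noise to a return would change its law. Adding noise to the uniform variable that generates it does not, and this gives Lemma 1.

**Lemma 1.** *(Properties of the Rotated Coupling) For every $\Gamma\in\mathbf\Pi(u,v)$:*

*(1) $\Gamma_\delta\in\mathbf\Pi(u,v)$ and $\Gamma_1=u\otimes v$;*

*(2) $\mathrm{KL}(\Gamma_\delta\,|\,u\otimes v)\le\log(1/\delta)$;*

*(3) $\int c\,d\Gamma_\delta\to\int c\,d\Gamma$ as $\delta\to0$.*

The proof is in Appendix A. The law of $(U,U+\delta V)$ is a known copula from circular statistics (Wehrly & Johnson, 1980; Jones et al., 2015). Our contribution is to use it in place of block approximation, which we have not seen done before.

### 3.2 LIMITS AND CONTRACTION

**Theorem 1.** *(Interpolation and Contraction; Theorem 4 of Sun et al., 2021) For every $\alpha>0$:*

*(1) $\overline{\mathcal W}_{c,\varepsilon}(u,v)\to2W_\alpha^\alpha(u,v)$ as $\varepsilon\to0$. Under $W_\alpha$, the operator $\mathfrak T^\pi$ is a $\gamma$-contraction.*

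*(2) $\overline{\mathcal W}_{c,\varepsilon}(u,v)\to\mathrm{MMD}^2_{k_\alpha}(u,v)$ as $\varepsilon\to\infty$. For $\alpha\le2$, which is exactly the range in which $\mathrm{MMD}_{k_\alpha}$ is defined, $\mathfrak T^\pi$ is a $\gamma^{\alpha/2}$-contraction under it.*

Appendix B contains the proof. It also gives the same limits when $\mathcal W_{c,\varepsilon}$ is defined as the whole minimum in Eq. 1, the convention of Sun et al. (2024a).

The scalar inequality used for the second limit is the Fenchel–Young inequality for entropy. Séjourné et al. (2019) use a related lower bound, with constant dual potentials, for unbalanced transport. We apply it to the doubled cost $2c$, so that one subtraction removes the entropy. The two contraction arguments are standard and are included for completeness. One is the coupling argument of Bellemare et al. (2017). The other is the convexity and scaling argument of Nguyen et al. (2021), written with the Fourier formula for energy distance (Székely & Rizzo, 2013).

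**Remark.** Our statement differs from the printed original only where the latter needs correction.

- *Sign and powers.* The original takes $c=k_\alpha$ and omits the exponents on $W_\alpha$ and MMD. For $u=\delta_0$ and $v=\delta_x$, the loss equals $2c(0,x)$ for every $\varepsilon$, which forces the sign and powers above. Sun et al. (2024a) make the same corrections.
- *Range of $\alpha$.* The original allows every real $\alpha$. For $\alpha\le0$, $W_\alpha$ is undefined and $\gamma^{\alpha/2}\ge1$. For $\alpha>2$, the laws $u=\delta_0$ and $v=\frac12(\delta_{-1}+\delta_1)$ give $\mathrm{MMD}^2_{k_\alpha}=2-2^{\alpha-1}<0$, so there is no MMD under which to contract.

## 4 STABILITY AND GENERALIZATION

We next consider the histogram loss with $k$ bins. An example $z=(\mathbf x,p)$ consists of a state feature with $\|\mathbf x\|\le l$ and a target probability vector $p$. For $\theta=(\theta_1,\dots,\theta_k)$, the loss is

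$$\mathcal L(\theta;\mathbf x,p)=\log\sum_{i=1}^k e^{\mathbf x^\top\theta_i}-\sum_{i=1}^kp_i\,\mathbf x^\top\theta_i\ \ge 0.\tag{4}$$

Stochastic gradient descent (SGD) starts from a fixed $\theta_0$. At step $t$ it uses example $z_{i_t}$ from $z_1,\dots,z_n$. The index sequence is independent of the data, and each $i_t$ is uniform.

**Theorem 2.** *(Stability and Generalization; Theorem 2 of Sun et al., 2021) Run $T$ steps of SGD with step sizes $0\le\lambda_t\le2/l^2$, and put $\epsilon_{\rm stab}=\frac{4l^2}{n}\sum_{t<T}\lambda_t$.*

*(1) If $\theta_T,\theta'_T$ come from data sets differing in one example, with the same index sequence, then $\mathbb E|\mathcal L(\theta_T;z)-\mathcal L(\theta'_T;z)|\le\epsilon_{\rm stab}$ for every $z$.*

*(2) For i.i.d. data, the expected generalization gap is at most $\epsilon_{\rm stab}$ in absolute value.*

The original step sizes $\lambda_t\le2/(kl^2)$ give $\epsilon_{\rm stab}\le8T/(kn)\le4kT/n$ for $k\ge2$. For $k=1$ the loss is identically zero.

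The proof, in Appendix C, combines the nonexpansiveness idea of Hardt et al. (2016) with the leave-one-out comparison of Bousquet & Elisseeff (2002). Nonexpansiveness is read off the Hessian, and one comparison gives both parts.

## 5 ACCELERATION AND REGULARIZATION

Write the target histogram as $p=(1-\eta)e+\eta\mu$, where $e$ is concentrated on the bin containing the expected return. Let $G(\theta)=\mathbb E\mathcal L(\theta;\mathbf x,e)$. Assume that, for every $\theta$,

$$\mathbb E\|\nabla\mathcal L(\theta;\mathbf x,e)-\nabla G(\theta)\|^2\le\sigma^2,\qquad \mathbb E\|\nabla\mathcal L(\theta;\mathbf x,\mu)-\nabla G(\theta)\|^2\le\kappa\sigma^2.\tag{5}$$

SGD now draws a fresh example at each step. Let $A_T=\frac1T\sum_{t<T}\mathbb E\|\nabla G(\theta_t)\|^2$. As in the original proof, $\tau$-stationarity in expectation means $A_T\le\tau^2$.

**Theorem 3.** *(Acceleration; Theorem 3 of Sun et al., 2021) Let $\beta=kl^2$ and $\eta=1/(1+\kappa)$.*

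*(1) With target $e$ and step size $\lambda=\beta^{-1}\min\{1,\tau^2/(2\sigma^2)\}$, we have $A_T\le\tau^2$ once $T\ge4G(\theta_0)/(\lambda\tau^2)=O(\tau^{-4})$.*

*(2) With target $p$, $\lambda=1/\beta$ and $\kappa\le\tau^2/(4\sigma^2)$, we have $A_T\le\tau^2$ once $T\ge4G(\theta_0)/(\lambda\tau^2)=O(\tau^{-2})$.*

*(3) With target $p$, $\lambda=1/\beta$ and any $\kappa>0$, we have $A_T\le2\kappa(\tau^2+\sigma^2)$ once $T\ge G(\theta_0)/(\lambda\kappa\tau^2)$.*

*Parts (2) and (3) also hold if $G$ is taken throughout to be the population loss with target $p$.*

Appendix D derives all three parts from one computation. This is the standard descent argument (Xu et al., 2020; Ajalloeian & Stich, 2020), and we claim no new idea for it.

**Remark.** The printed statement has weight $1/(1+\tau)$ and a single step size. We follow its proof and the restatement in Sun et al. (2024b), which use the values above. Its mention of non-convergence in case (3) can only mean the absence of a guarantee, since Eq. 10 gives $A_T\le\tau^2$ for large $T$ whenever $\kappa<\tau^2/(2\sigma^2)$.

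**Regularization.** Theorem 1 of Sun et al. (2021) is ordinary policy evaluation. Let $H(s,a)$ be their cross-entropy term and $P^\pi$ the expectation over the next state-action pair. Their soft update is $Q\mapsto r+\gamma P^\pi(Q-H)$, so

$$Q^m=\sum_{t<m}(\gamma P^\pi)^t(r-\gamma P^\pi H)+(\gamma P^\pi)^mQ^0.$$

For bounded $Q^0$ and bounded augmented reward $r-\gamma P^\pi H$, this converges uniformly to the value function of that reward.

## 6 DISCUSSIONS AND CONCLUSION

The rotation argument uses no regularity of $f$ and $g$. For that reason it does not by itself give the dimension-dependent rates that Eckstein & Nutz (2023) obtain by quantization. Like the original, Theorem 1 concerns the two limits only, and makes no claim about contraction at a fixed $0<\varepsilon<\infty$.

In this paper, we derived the interpolation property of the Sinkhorn loss from one family of couplings and one scalar inequality. The proof covers unbounded and vector-valued returns and every exponent for which the statement is meaningful.

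**Ethics Statement.** This work is purely mathematical and uses no data.

**Reproducibility Statement.** The external facts we use are stated in Section 2, and the proofs are given in full in Appendices A–D.

## A PROOF OF LEMMA 1

*Proof.* (1) The point $U+\delta V$ is uniform on the circle. When $\delta=1$, it is also independent of $U$.

(2) The pair $(U,U+\delta V)$ has density $1/\delta$ on a band of the torus and $0$ elsewhere. Its law is therefore at most $1/\delta$ times that of two independent uniform points. Applying $f$ and $g$ to the two coordinates gives $\Gamma_\delta\le\delta^{-1}\,u\otimes v$, and hence the entropy bound.

(3) The quantity $N(\varphi)=(\mathbb E\|\varphi(U)\|^\alpha)^{1/\max(1,\alpha)}$ satisfies the triangle inequality, so

$$\big|N\big(f-g(\cdot+t)\big)-N(f-g)\big|\le N\big(g(\cdot+t)-g\big)\longrightarrow0\qquad(t\to0).$$

The limit is continuity of translation in $L^\alpha$: it holds for continuous $g$ by uniform continuity, and for all $g\in L^\alpha$ by density. Thus $\mathbb E\,c(f(U),g(U+t))\to\int c\,d\Gamma$. The average of this expectation over $t\in[0,\delta]$ is $\int c\,d\Gamma_\delta$, which therefore has the same limit. $\square$

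## B PROOF OF THEOREM 1

*Proof.* Write $w_\varepsilon=\mathcal W_{c,\varepsilon}(u,v)$ and $K_\varepsilon=\mathrm{KL}(\Pi_\varepsilon\,|\,u\otimes v)\ge0$.

**Limit as $\varepsilon\to0$.** Take any $\Gamma\in\mathbf\Pi(u,v)$, and use its rotation with $\delta=\varepsilon\le1$ as a competitor in Eq. 1. By Lemma 1,

$$W_\alpha^\alpha(u,v)\le w_\varepsilon\le w_\varepsilon+\varepsilon K_\varepsilon\le\int c\,d\Gamma_\varepsilon+\varepsilon\log\frac1\varepsilon\ \longrightarrow\ \int c\,d\Gamma.$$

Taking the infimum over $\Gamma$ shows that $w_\varepsilon\to W_\alpha^\alpha(u,v)$. Apply this to the three terms of Eq. 2, of which the last two tend to $0$.

**Limit as $\varepsilon\to\infty$.** Let $C=\int c\,d(u\otimes v)<\infty$. The competitor $\Gamma_1=u\otimes v$ gives

$$w_\varepsilon+\varepsilon K_\varepsilon\le C.\tag{6}$$

In particular, $\Pi_\varepsilon$ has a density $h$ with respect to $u\otimes v$. For real $b$ we have $bh+h\log h\ge h-e^{-b}$. This is trivial where $h=0$, and elsewhere it is $e^x\ge1+x$ at $x=-b-\log h$. Put $b=2c/\varepsilon$, integrate, and multiply by $\varepsilon$:

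$$2w_\varepsilon+\varepsilon K_\varepsilon\ge\int\varepsilon\big(1-e^{-2c/\varepsilon}\big)\,d(u\otimes v).\tag{7}$$

The integrand lies in $[0,2c]$ and tends to $2c$, so the right side tends to $2C$. Subtracting Eq. 6 from Eq. 7 gives $\liminf w_\varepsilon\ge C$, while Eq. 6 gives $w_\varepsilon\le C$. Hence $w_\varepsilon\to C$. Applied to the three terms of Eq. 2, this yields $\mathrm{MMD}^2_{k_\alpha}(u,v)$.

**Contraction under $W_\alpha$.** Fix $(s,a)$ and draw $(R,s',a')$. Given this transition, draw $(X,Y)$ from an optimal coupling of $Z_1(s',a')$ and $Z_2(s',a')$, using (F2). Then $(R+\gamma X,R+\gamma Y)$ couples the two Bellman images, so

$$W_\alpha^\alpha\big(\mathfrak T^\pi Z_1(s,a),\mathfrak T^\pi Z_2(s,a)\big)\le\gamma^\alpha\,\mathbb E\|X-Y\|^\alpha=\gamma^\alpha\,\mathbb E\,W_\alpha^\alpha\big(Z_1(s',a'),Z_2(s',a')\big).$$

Take suprema and $\alpha$-th roots.

**Contraction under MMD.** Let $0<\alpha<2$. For $x\neq0$, the integral $\int_{\mathbb R^d}(1-\cos\langle t,x\rangle)\|t\|^{-d-\alpha}dt$ is finite and positive. As a function of $x$, it is radial and homogeneous of degree $\alpha$. Thus a constant multiple $m(dt)$ of $\|t\|^{-d-\alpha}dt$ satisfies $\|x\|^\alpha=\int(1-\cos\langle t,x\rangle)\,m(dt)$. Applying Tonelli's theorem to each of the three terms of $\mathrm{MMD}^2_{k_\alpha}$ gives

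$$\mathrm{MMD}^2_{k_\alpha}(u,v)=\int|\hat u(t)-\hat v(t)|^2\,m(dt),\tag{8}$$

where hats denote characteristic functions.

Let $\Delta_{s',a'}$ be the difference between the characteristic functions of $Z_1(s',a')$ and $Z_2(s',a')$. For the Bellman images at $(s,a)$, the corresponding difference is $\mathbb E[e^{i\langle t,R\rangle}\Delta_{s',a'}(\gamma t)]$. By the Cauchy–Schwarz inequality and a change of variable,

$$\int\big|\mathbb E[e^{i\langle t,R\rangle}\Delta_{s',a'}(\gamma t)]\big|^2m(dt)\le\mathbb E\int|\Delta_{s',a'}(\gamma t)|^2\,m(dt)=\gamma^\alpha\,\mathbb E\int|\Delta_{s',a'}|^2\,dm.$$

By Eq. 8, taking suprema and square roots gives the factor $\gamma^{\alpha/2}$.

For $\alpha=2$, expanding the squares shows that $\mathrm{MMD}_{k_2}(u,v)$ is $\sqrt2$ times the distance between the means. The means of the Bellman images differ by $\gamma$ times the expected difference of the means at $(s',a')$. This gives the factor $\gamma$. $\square$

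## C PROOF OF THEOREM 2

*Proof.* Let $q$ be the softmax of $(\mathbf x^\top\theta_i)_{i\le k}$. Differentiating Eq. 4 gives, for every direction $w=(w_1,\dots,w_k)$,

$$\nabla\mathcal L=(q-p)\otimes\mathbf x,\qquad w^\top\nabla^2\mathcal L\,w=\mathrm{Var}_{i\sim q}(\mathbf x^\top w_i)\in\big[0,\,l^2\|w\|^2\big].\tag{9}$$

Since $\|q-p\|^2\le2$, we have $\|\nabla\mathcal L\|\le\sqrt2\,l$. The Jacobian $I-\lambda_t\nabla^2\mathcal L$ of an SGD step is symmetric with spectrum in $[-1,1]$, so each step is 1-Lipschitz.

Fix $j$, and let $\bar\theta_t$ be the run that skips every step with $i_t=j$. This run does not depend on $z_j$. The distance $\|\theta_t-\bar\theta_t\|$ grows by at most $\sqrt2\,l\lambda_t$ at a skipped step, and does not grow otherwise. Hence

$$\mathbb E\sup_z|\mathcal L(\theta_T;z)-\mathcal L(\bar\theta_T;z)|\le2l^2\sum_{t<T}\lambda_t\,\mathbb P(i_t=j)=\tfrac12\epsilon_{\rm stab}.$$

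(1) Two data sets differing only at position $j$ share the same $\bar\theta_T$. Apply the bound to each and add.

(2) For a fresh example $z$, the pairs $(\bar\theta_T,z_j)$ and $(\bar\theta_T,z)$ have the same law. Applying the bound twice gives $|\mathbb E\mathcal L(\theta_T;z_j)-\mathbb E\mathcal L(\theta_T;z)|\le\epsilon_{\rm stab}$. Average over $j$. $\square$

## D PROOF OF THEOREM 3

*Proof.* For either choice of $G$, we have $G\ge0$ and, by Eq. 9, $\nabla^2G\preceq\beta I$. Let $D_t=\nabla G(\theta_t)$, write the stochastic gradient as $D_t+\xi_t$, and put $\rho=\lambda\beta\le1$. Taylor's formula gives

$$\tfrac2\lambda\big(G(\theta_{t+1})-G(\theta_t)\big)\le-(2-\rho)\|D_t\|^2-2(1-\rho)\langle D_t,\xi_t\rangle+\rho\|\xi_t\|^2.$$

In case (1) the middle term has mean zero, because the stochastic gradient is unbiased. In cases (2) and (3) it vanishes, because $\rho=1$. Taking expectations and summing over $t$,

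$$A_T\le\frac{2G(\theta_0)}{\lambda T}+\rho\max_{t<T}\mathbb E\|\xi_t\|^2.\tag{10}$$

In case (1), the last term is at most $\rho\sigma^2\le\tau^2/2$. In the other cases, the gradient is affine in the target, so Eq. 5 and convexity of $\|\cdot\|^2$ bound the last term by

$$(1-\eta)\sigma^2+\eta\kappa\sigma^2=\frac{2\kappa\sigma^2}{1+\kappa}\le2\kappa\sigma^2.$$

Substituting the stated bounds on $T$ and $\kappa$ into Eq. 10 proves the three claims. $\square$
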